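\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Learn}{\textnormal{\textsc{LearnSPN}}}
\newcommand{\Unlearn}{\textnormal{\textsc{UnlearnSPN}}}
\newcommand{\Build}{\textnormal{\textsc{Build}}}
\newcommand{\Remove}{\textnormal{\textsc{Remove}}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\opold}{op_{\mathrm{old}}}
\newcommand{\opnew}{op_{\mathrm{new}}}

\begin{document}

\title{A Short Proof of Certified Data Removal\\ in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
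A request to erase a data point also concerns the models trained on it. For sum-product networks, Becker and Liebig answer such requests with \Unlearn, whose output they show to be distributed exactly like a retrained network. We give a short proof of this theorem for arbitrary clustering and independence procedures. Their classification of all changes of operation is replaced by a one-sided check, and a single induction step serves all five operations. We also show that one branch of the printed pseudocode must be read as in the accompanying text, since the theorem is false otherwise.
\end{abstract}

\section{Introduction}
A trained model can reveal a record long after that record has left the database. Machine unlearning asks for an update after which the model looks as if the record had never been used. The strictest form of this demand is equality in distribution with retraining \cite{ginart}, which is the case $\epsilon=0$ of certified removal \cite{guo}. It has been studied for clustering \cite{ginart}, convex risk minimization \cite{ullah} and random forests \cite{brophy}. Becker and Liebig \cite{becker} established it for sum-product networks. Their proof, the only one we know of, has three parts. It determines, by five cases with many subcases, how a deletion changes the operation chosen at a node \cite[Theorem 1]{becker}. It then treats nodes whose operation changes \cite[Proposition 1]{becker}. It ends with a structural induction that argues separately for each operation \cite[Theorem 2]{becker}.

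In this work, we remove most of this case analysis by two observations. First, a decision to retrain is correct whatever prompted it, so the classification is not needed. Second, every operation cuts the data table into blocks and calls the learner on each block, so one induction step is enough. The algorithm and the use of induction over sub-networks are due to \cite{becker}. Rebuilding only the subtrees whose split has changed appears earlier in the work of Brophy and Lowd \cite{brophy}, and is an instance of change propagation \cite{acar}. The view of exact unlearning as a coupling of two training runs is taken from Ullah et al.\ \cite{ullah}. Our proof uses no theorem from these papers.

Sections~\ref{sec:spn} and~\ref{sec:cr} recall the learner and the removal guarantee. Section~\ref{sec:remove} states the unlearning algorithm and contains the proof. Section~\ref{sec:examples} gives two examples concerning the printed version of \cite{becker}, and Section~\ref{sec:conclusion} concludes.

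Our contributions are the following:
\begin{itemize}
\item We prove that \Unlearn{} is a 0-certified removal algorithm \cite[Theorem 2 and Corollary 1]{becker} with one short lemma and one induction step. The proof covers the stored node states, and both seeded and unseeded training.
\item We show that a transition missing from the printed listing has to be restored, and that the equivalence in \cite[Theorem 1]{becker}, which we avoid, fails in a harmless boundary case.
\end{itemize}

\section{Sum-Product Networks}\label{sec:spn}
A dataset $X$ is a nonempty finite table whose rows are data points and whose columns are the variables $V$. We write $|X|$ for the number of rows. Rows keep their identity when columns are dropped. The table $X-x$ is $X$ without the row $x$, and equals $X$ if $x\notin X$. The \emph{uninformative} variables of \cite{becker}, those of variance zero, are the constant columns.

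\begin{definition}[Sum-Product Network \cite{poon}]
A sum-product network (SPN) is a rooted directed acyclic graph in which a leaf carries a univariate distribution, a sum node is a weighted mixture of children over the same variables, and a product node is the product of children over disjoint sets of variables. Children are unordered.
\end{definition}

We use \Learn{} \cite{gens} in the form given in \cite{becker}, with threshold $t$ and without pruning. It relies on two arbitrary, possibly randomized procedures. One partitions the rows into nonempty labelled \emph{clusters}. The other partitions the columns into nonempty \emph{groups} that it judges to be independent. We call their joint outcome, with any auxiliary data they keep, an \emph{analysis} $a$ of $X$. Let $c$ mean that $a$ has at least two clusters, and $i$ that it has at least two groups. Let $A$ mean that all columns of $X$ are constant, and $E$ that at least one is. The operation at the root is given by the first applicable case of
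\begin{equation}\label{eq:op}
op(X,a)=\begin{cases}
\CL & \text{if } |V|=1,\\
\NF & \text{if } A,\\
\SU & \text{if } E,\\
\NF & \text{if } |X|\le t\vee(\neg c\wedge\neg i),\\
\SD & \text{if } \neg i,\\
\SV & \text{otherwise.}
\end{cases}
\end{equation}
Each operation creates a root and cuts $X$ into \emph{blocks}:
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Operation & Root & Blocks $B$\\ \hline
CL (create leaf) & leaf fitted to $X$ & none\\
NF (naive factorization) & product & each column\\
SU (split uninformative) & product & each constant column; all others together\\
SD (split data) & sum, weights $|B|/|X|$ & each cluster\\
SV (split variables) & product & each group\\ \hline
\end{tabular}
\end{center}
Let $\Build(X,a)$ be this root with one child $\Learn(B)$ for each block $B$, the children being trained independently. Then
\begin{equation}\label{eq:learn}
\Learn(X)=\Build(X,a),\qquad a \text{ a random analysis of } X.
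\end{equation}
This description includes the leaves created by NF and SU, because \Learn{} returns a leaf on a single column. By \eqref{eq:op}, every block has fewer entries than $X$.

The proofs in \cite{becker} fix a random seed and reuse it when a sub-network is retrained. We include this setting by regarding the seed as part of the dataset. Deleting a row keeps the seed. A block receives the seed of $X$, or any fixed function of that seed, the block's variables and its cluster label. The analysis is then a function of the dataset.

\section{Certified Removal}\label{sec:cr}
Certified removal compares the distribution of an updated model with that of a retrained one.

\begin{definition}[$\epsilon$-Certified Removal \cite{guo}]\label{def:cr}
An unlearning algorithm $\mathcal U$ is $\epsilon$-CR for a learner $\mathcal A$ if
\[
e^{-\epsilon}P(\mathcal A(X-x)\in\mathcal T)\le P(\mathcal U(\mathcal A(X),x)\in\mathcal T)\le e^{\epsilon}P(\mathcal A(X-x)\in\mathcal T)
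\]
for every dataset $X$, every $x\in X$ and every measurable set $\mathcal T$ of models.
\end{definition}

We always take $X-x$ to be nonempty, so that retraining is defined. Writing $\sim$ for equality in distribution, 0-CR means $\mathcal U(\mathcal A(X),x)\sim\mathcal A(X-x)$.

\section{Removing Data from SPNs}\label{sec:remove}
We first recall what is stored during training. We then prove the one property of the revision function that is needed, and finally the main theorem. Throughout, $X'=X-x$.

\subsection{Stored States}
The \emph{state} of a node consists of its data $X$, its analysis $a$, and quantities determined by them: scope, size, operation, the flags $A,E,c,i$, and leaf statistics. We count the states as part of the SPN. In the seeded setting, parts of $a$ may be recomputed on demand instead of stored.

As in \cite{becker}, unlearning is built on two exact subroutines. The leaf update turns the fit to $X$ into the fit to $X'$. The routine \Remove{} uses the node's state, and possibly fresh randomness, to turn a random analysis $a$ of $X$ into an analysis $a'$ such that
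\begin{equation}\label{eq:remove}
a' \text{ is distributed as a random analysis of } X'.
\end{equation}
It may rerun the two procedures with the same seed, or apply a 0-CR update to the analysis. The same $a'$ is used for everything done at the node, so retraining there means $\Build(X',a')$. With a fixed seed, this is simply the call $\Learn(X')$.

\subsection{The Revision Function}
Let $A',E',c',i'$ be the flags of $(X',a')$.

\begin{definition}[Revision Function \cite{becker}]\label{def:rev}
The value of $rev$ is given by the first applicable entry in the corresponding row:
\begin{align*}
\CL\mapsto{}& \CL;\\
\SU\mapsto{}& \SU \text{ if } \neg A';\quad \NF \text{ otherwise};\\
\SD,\SV\mapsto{}& \SU \text{ if } E'\wedge\neg A';\quad \NF \text{ if } A';\quad \NF \text{ if } |X'|\le t;\\
& \NF \text{ if } \neg c'\wedge\neg i';\quad \SD \text{ if } \neg i';\quad \SV \text{ otherwise};\\
\NF\mapsto{}& \NF \text{ if } A;\quad \NF \text{ if } A';\quad \SU \text{ if } E'\wedge\neg E;\\
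& \NF \text{ if } |X|\le t\vee(\neg c'\wedge\neg i');\quad \SD \text{ if } \neg i';\quad \SV \text{ otherwise}.
\end{align*}
\end{definition}

In \cite{becker}, the rows for SD and SV are printed separately, with extra conjuncts $\neg E'$, $|X'|>t$ and $c'$. The failure of the earlier entries makes these redundant, and without them the two rows define the same function.

\begin{lemma}\label{lem:rev}
Let $\opold=op(X,a)$ and $\opnew=rev(\opold)$. If $\opnew\in\{\opold,\NF\}$, then $\opnew=op(X',a')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Deleting a row preserves $V$, which settles the row CL. It also keeps constant columns constant, so $A\Rightarrow A'$ and $E\Rightarrow E'$. For $|V|>1$, the row SD, SV is rule \eqref{eq:op} for $(X',a')$. So is the row SU, since there $E$ holds, hence $E'$. In the row NF, only the entries with value NF concern us. The first two imply $A'$, so \eqref{eq:op} gives NF. If the fourth is used, then $A$ fails, hence so does $E$, as otherwise $\opold=\SU$. The failure of the third entry now gives $\neg E'$, and since $|X'|\le|X|$, rule \eqref{eq:op} again gives NF.
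\end{proof}

\subsection{UnlearnSPN}
Algorithm~\ref{alg:unlearn} is \Unlearn{} with its five update routines written in place. A split has \emph{changed} if, for SD, the clusters of $a'$ are not those of $a$ with $x$ deleted, or if, for SV, the groups of $a'$ are not those of $a$. In particular, a cluster that becomes empty counts as a change. Any comparison of $a$ and $a'$ that reports at least these changes may be used.

\begin{algorithm}[ht]
\caption{\Unlearn{} \cite{becker}}\label{alg:unlearn}
\textbf{Input:} SPN $\Phi$ whose root stores $X$, $a$ and $\opold$; data point $x$
\begin{algorithmic}[1]
\STATE \textbf{if} $x\notin X$ \textbf{then return} $\Phi$
\STATE $X'\gets X-x$;\quad $a'\gets\Remove(a,x)$;\quad $\opnew\gets rev(\opold)$
\STATE \textbf{if} $\opnew\notin\{\opold,\NF\}$ \textbf{then return} $\Build(X',a')$
\STATE \textbf{if} $\opnew\neq\opold$ \textbf{then return} a new SPN for $(X',a')$, starting with NF
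\STATE \textbf{if} $\opold\in\{\SD,\SV\}$ and the split has changed \textbf{then return} a new SPN for $(X',a')$, starting with $\opold$
\STATE update the root's state, and its weights or leaf distribution, to $(X',a')$
\STATE \textbf{if} $\opold=\SU$ and a further column has become constant \textbf{then} apply $\Unlearn(\cdot,x)$ to the leaves of the old constant columns, and replace the remaining child by children $\Learn(B')$, one for each other block $B'$ of $X'$
\STATE \textbf{else} apply $\Unlearn(\cdot,x)$ to every child
\STATE \textbf{return} $\Phi$
\end{algorithmic}
\end{algorithm}

Lines 1--4 correspond to Algorithm 2 of \cite{becker}, and lines 5--9 to its Algorithms 3--7. Those routines call the leaf update directly on leaves and skip children that do not contain $x$. A recursive call does exactly the same on such children.

In two places the listings of \cite{becker} differ from the accompanying text, and we follow the text.
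\begin{itemize}
\item The listing enumerates the transitions in line 3 and omits $\NF\to\SU$, which therefore falls through to line 4. The text and the proof of \cite[Proposition 1]{becker} reserve that line for $\opnew=\NF$. Section~\ref{sec:examples} shows that the theorem requires this reading.
\item The text calls for updating the root's state, while the listings do not write back $a'$, $c'$ and $i'$. Line 6 does. This has no effect on the graph, weights and leaves that a removal returns, so for these the theorem holds either way.
\end{itemize}

\begin{theorem}[{\cite[Theorem 2]{becker}}]\label{th:main}
For every dataset $X$ and every point $x$ such that $X'=X-x$ is nonempty,
\[
\Unlearn(\Learn(X),x)\sim\Learn(X'),
\]
where both sides include the states of all nodes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use induction on the number of entries of $X$. If $x\notin X$, line 1 gives the claim. Otherwise, condition on the analyses $a$ and $a'$ at the root. This fixes the branch taken. Since \Remove{} does not look at the children, they remain independent, each distributed as $\Learn(B)$ for its block $B$. By \eqref{eq:learn} and \eqref{eq:remove}, it suffices to show that the output is now distributed as $\Build(X',a')$.

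Line 3 returns $\Build(X',a')$. Past line 3, Lemma~\ref{lem:rev} gives $\opnew=op(X',a')$, so lines 4 and 5 return $\Build(X',a')$ as well.

Past line 5, we have $op(X',a')=op(X,a)$, so line 6 produces the root of $\Build(X',a')$. The blocks of $X'$ are the tables $B-x$, for the blocks $B$ of $X$, unless the clusters, groups or constant columns that define them have changed. Line 5 has excluded the first two possibilities, and in the third, line 7 trains the new blocks from scratch. Hence the output has exactly one child for each block $B'$ of $X'$, and this child is
\[
\Learn(B')\qquad\text{or}\qquad\Unlearn(\Learn(B),x)\ \text{ with } B-x=B'.
\]
As $B$ has fewer entries than $X$, both are distributed as $\Learn(B')$ by induction. The children are independent, because they are computed separately from independent inputs. This is the distribution of $\Build(X',a')$. A leaf has no blocks, so no separate base case is needed.
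\end{proof}

\begin{corollary}\label{cor:cr}
\Unlearn{} is 0-CR for \Learn. With a fixed seed, it returns the same SPN as retraining. Both statements extend to any fixed sequence of removals that leaves at least one row.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cr}]
Theorem~\ref{th:main} gives Definition~\ref{def:cr} with $\epsilon=0$. With a fixed seed, both sides are deterministic and therefore equal. Since the theorem includes the states, it can be applied again to the output.
\end{proof}

\section{Examples}\label{sec:examples}
The following examples are not used in the proof. In both, leaves are empirical distributions, and clusters are the components of the graph that joins rows at Euclidean distance at most $2$. Groups are the components of the graph that joins two columns if they are dependent under the empirical distribution. Training is thus deterministic.

\textbf{The transition $\NF\to\SU$ requires retraining.}
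Let $t=1$, $x=(1,1,1)$ and $X=\{(0,0,0),(0,2,2),x\}$. There is one cluster, one group and no constant column, so $\opold=\NF$. In $X'$ only the first column is constant, so $\opnew=\SU$. Taken literally, Algorithm 2 of \cite{becker} returns the naive factorization of $X'$, which gives the point $(0,0,2)$ probability $1/4$. Retraining splits off the first column and then separates the two rows, so it gives this point probability $0$. The literal listing is therefore not $\epsilon$-CR for any finite $\epsilon$.

\textbf{The revision function need not be exact.}
Let $t=2$, $x=(1,1)$ and $X=\{(0,0),(2,2),x\}$. Again $\opold=\NF$. The table $X'$ has two clusters, one group and no constant column, and $|X|>t$, so $rev(\NF)=\SD$. However, $op(X',a')=\NF$ because $|X'|\le t$. Thus \cite[Theorem 1]{becker} needs $|X'|$ in place of $|X|$ in the row NF. Lemma~\ref{lem:rev} and its proof hold for either version, and the wrong prediction merely leads to retraining in line 3.

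\section{Conclusion and Future Work}\label{sec:conclusion}
\Unlearn{} is exact because at each node it either retrains, or produces the root that retraining would produce and passes the same task to smaller blocks. The revision function has to be right only when the algorithm relies on its answer. The induction uses nothing about leaves beyond an exact update, which suggests a route to the multivariate leaves proposed in \cite{becker}. Pruned networks, also proposed there, need a further idea, since their children no longer correspond to blocks.

\end{document}
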